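\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Lock-in probability of stochastic approximation with iterate-dependent
Markov noise from a single maximal inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Karmakar and Bhatnagar on the
\textit{lock-in probability} of stochastic approximation with bounded Markov
iterate-dependent noise. The known proof bounds a conditional failure
probability on each of infinitely many time blocks, sums these bounds, and then
invokes a separate convergence theorem. We instead truncate the noise whenever
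the iterate is outside a fixed ball, and apply the Azuma--Hoeffding inequality
once, to the entire future. Stability and convergence then both follow from one
pathwise estimate. There is no loss in the constants. The argument also shows,
for every admissible step-size sequence, that almost every sample path with a
limit point in the domain of attraction converges to the attractor.
\end{abstract}

\begin{IEEEkeywords}
Stochastic approximation, Markov noise, lock-in probability, Poisson equation.
\end{IEEEkeywords}

\section{Introduction}

A stochastic approximation algorithm looks for a zero of a function that can be
evaluated only with error. We consider the recursion in $\mathbb{R}^d$
\begin{equation}\label{rec}
\theta_{n+1}=\theta_n+a(n)\,[f(\theta_n,Y_n)+M_{n+1}],\qquad n\ge0,
\end{equation}
where $(\theta_n,Y_n,M_n)$ is adapted to a filtration $\{\F_n\}$, $\{M_n\}$ is
a martingale difference sequence, and $\{Y_n\}$ is Markov iterate-dependent
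noise with values in a Euclidean space:
\begin{equation}\label{markov}
P(Y_{n+1}\in A\mid\F_n)=\Pi_{\theta_n}(Y_n;A)\quad\text{a.s.}
\end{equation}
If $\Gamma_\theta$ is the invariant law of the kernel $\Pi_\theta$, the
limiting o.d.e.\ is
\begin{equation}\label{ode}
\dot\theta(t)=h(\theta(t)),\qquad h(\theta)=\int f(\theta,y)\,\Gamma_\theta(dy).
\end{equation}

Let $H$ be a local attractor of \eqref{ode}, and $B$ a bounded neighbourhood of
$H$ whose closure lies in the domain of attraction. The \textit{lock-in
probability} is $P(\theta_n\to H\mid\theta_{n_0}\in B)$; the iterates are not
assumed to be bounded. For martingale noise, Borkar \cite{borkar},
\cite[Chap.~4]{book} showed that it is $1-O(e^{-c/s(n_0)})$, where
\[
s(n):=\sum_{k\ge n}a(k)^2 .
\]
The main theorem of Karmakar and Bhatnagar \cite[Theorem~III.4]{kb} extends this
bound to \eqref{rec}. Its proof, like those in \cite{book,kamal,yaji,thesis},
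estimates the probability of straying from the o.d.e.\ on each time block, given
that this has not yet happened, and sums over the blocks.

Our starting point is that $s(n_0)$ is already the quantity that the
Azuma--Hoeffding inequality produces for the \textit{whole} future of the noise.
The only obstacle to using it in this way is that the noise grows with
$\|\theta_n\|$, and an indicator function removes that obstacle. This leads to
the following.
\begin{enumerate}
\item We prove \cite[Theorem~III.4]{kb}, with its constants, from one tail bound
and one use of Gronwall's inequality. There are no nested conditioning events,
no union bound over time and no series of exponentials. No convergence theorem
for stochastic approximation is quoted, and even the martingale convergence
theorem is not needed.
\item The proof identifies an explicit event on which lock-in occurs. The
stability and convergence result of \cite[Section~IV-B]{kb} follows at once,
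without the restriction to special step sizes made there.
\end{enumerate}
The tools are classical. The decomposition of the noise is due to M\'etivier and
Priouret \cite{mp}, and the use of repeated returns to $B$ follows Borkar
\cite{borkar}. The idea of deducing stability from one bound on the accumulated
noise is found in Andrieu, Moulines and Priouret \cite{amp}.

Section~\ref{sec:ass} lists the assumptions, and Section~\ref{sec:main} proves
the lock-in bound. Section~\ref{sec:as} treats almost sure convergence and
compares the argument with earlier ones. The two standard inequalities that we
use are stated and proved in the appendices.

\section{The Problem and Assumptions}\label{sec:ass}

Let $H$ be a compact asymptotically stable set of \eqref{ode}, with (open)
domain of attraction $G$. Let $B$ be a bounded open set with
$H\subset B\subset\bar B\subset G$. In \cite{kb}, asymptotic stability comes
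from a strict Lyapunov function; we have no other use for that function. All
maps are jointly measurable and all norms are Euclidean. The assumptions are
numbered as in \cite{kb}.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item There are constants $\bar C$ and $N$ with $\|Y_n\|\le\bar C$ a.s.\ for all
$n\ge N$.
\item $\|f(\theta,y)\|\le K(1+\|\theta\|)$ for all $\theta,y$.
\item The deterministic sequence $a(n)>0$ is non-increasing,
$\sum_n a(n)=\infty$, and $s(0)<\infty$.
\item Each $\Pi_\theta$ has exactly one invariant law $\Gamma_\theta$, and $h$
is Lipschitz with constant $L$.
\item $\|M_{n+1}\|\le K'(1+\|\theta_n\|)$ a.s.\ for all $n$.
\item There are functions $v_\theta$ with
$v_\theta-\Pi_\theta v_\theta=f(\theta,\cdot)-h(\theta)$, where
$\Pi_\theta\phi(y)=\int\phi(z)\,\Pi_\theta(y;dz)$.
\item For each $R>0$ there is $C_R>0$ such that, whenever
$\|\theta\|,\|\theta'\|\le R$,
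\[
\|v_\theta(y)\|\le C_R(1+\|y\|),\qquad
\|v_\theta(y)-v_{\theta'}(y)\|\le C_R(1+\|y\|)\,\|\theta-\theta'\|.
\]
\end{enumerate}

\begin{rmk}
In \cite{kb}, \textbf{(A1)} is displayed as $\limsup_n\|Y_n\|<\bar C$ a.s. It is
used there in the form above, with non-random $N$, in keeping with the compact
state space of that paper's title. This reading is necessary:
Section~\ref{sec:disc} shows that the theorem is false if $N$ may be random.
\end{rmk}

Let $\Phi_t$ be the flow of \eqref{ode}. The set $\bar B$ is attracted
uniformly, that is,
\begin{equation}\label{gamma}
\gamma(u):=\sup\{\dist(\Phi_t(\theta),H):\theta\in\bar B,\ t\ge u\}\to0
\quad\text{as }u\to\infty .
\end{equation}
Indeed, stability gives an open $U\supset H$ whose forward orbit stays within
any prescribed distance of $H$, and finitely many of the open sets
$\Phi_t^{-1}(U)$, $t\ge0$, cover $\bar B$. In particular the forward orbit of
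$\bar B$ is bounded.

As in \cite{kb}, fix a neighbourhood of $H$ and $\delta_B>0$ such that its
$\delta_B$-enlargement lies in $B$, and a time $T>0$ from which all solutions
started in $\bar B$ lie in that neighbourhood. We use only the resulting
property
\begin{equation}\label{return}
\theta\in\bar B,\quad t\ge T,\quad\|x-\Phi_t(\theta)\|<\delta_B
\quad\Longrightarrow\quad x\in B .
\end{equation}
Put $K_T=e^{LT}$ and $t(n)=\sum_{k<n}a(k)$. Let $\bar\theta(\cdot)$ be the
piecewise linear path with $\bar\theta(t(n))=\theta_n$.

\section{Lock-in probability calculation}\label{sec:main}

Set
\begin{gather*}
R=\delta_B+\sup\{\|\Phi_t(\theta)\|:\theta\in\bar B,\ t\ge0\},\qquad
F=(K+K')(1+R),\\
C_0=2C_R(1+\bar C),\qquad C_1=K'(1+R),\qquad D=\tfrac12C_0+C_1 .
\end{gather*}
All time indices in the proof are at least $N$. Define the truncated noise and
its centred version by
\[
Z_{k+1}=I_{\{\|\theta_k\|\le R\}}\,[M_{k+1}+v_{\theta_k}(Y_{k+1})],\qquad
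\xi_{k+1}=Z_{k+1}-E[Z_{k+1}\mid\F_k].
\]
By \textbf{(A1)}, \textbf{(A5)} and \textbf{(A7)}, $\|Z_{k+1}\|\le D$, however
the iterates behave. On $\{\|\theta_k\|\le R\}$ we have
$E[Z_{k+1}\mid\F_k]=\Pi_{\theta_k}v_{\theta_k}(Y_k)$ by \eqref{markov}, so
\textbf{(A6)} gives
\begin{equation}\label{poisson}
f(\theta_k,Y_k)+M_{k+1}
=h(\theta_k)+\xi_{k+1}+v_{\theta_k}(Y_k)-v_{\theta_k}(Y_{k+1})
\qquad\text{if }\|\theta_k\|\le R .
\end{equation}
All errors from time $m$ onwards will be measured by
\[
W_m=\sup_{n\ge m}\Big\|\sum_{k=m}^{n-1}a(k)\xi_{k+1}\Big\|
\qquad\text{and}\qquad r_m=2Da(m)+(D+L)Fs(m).
\]
The numbers $r_m$ are deterministic and decrease to $0$. The first lemma is the
only probability estimate in the proof.

\begin{lem}\label{lem:noise}
For $\eta>0$,
\begin{equation}\label{tail}
P(W_m>\eta\mid\F_m)\le 2d\exp\Big(-\frac{\eta^2}{2dD^2s(m)}\Big).
\end{equation}
Moreover $W_j\le2W_m$ for $j\ge m$, and $W_m\to0$ a.s.
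\end{lem}

\begin{proof}
A vector of norm greater than $\eta$ has a coordinate of modulus greater than
$\eta/\sqrt d$. So \eqref{tail} is the Azuma--Hoeffding inequality
(Appendix~\ref{app:azuma}) for the coordinates of $a(k)Z_{k+1}$. A partial sum
starting at $j$ is the difference of two partial sums starting at $m$, whence
$W_j\le2W_m$. Therefore $P(\limsup_jW_j>2\eta)\le P(W_m>\eta)$, which tends to
$0$ as $m\to\infty$.
\end{proof}

The next two lemmas concern a single sample path. They hold at every point of
the almost sure event on which \textbf{(A1)}, \textbf{(A5)} and \eqref{poisson}
hold for all indices and $W_m\to0$.

\begin{lem}\label{lem:track}
Let $m<n$. If $\theta_m\in B$ and $\|\theta_k\|\le R$ for $m\le k<n$, then
\[
\|\theta_n-\Phi_{t(n)-t(m)}(\theta_m)\|\le e^{L(t(n)-t(m))}\,(W_m+r_m).
\]
\end{lem}

\begin{proof}
Write $w_k=a(k)v_{\theta_k}$. For $m<j\le n$, \eqref{rec} and \eqref{poisson}
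give
\begin{equation}\label{sum}
\theta_j=\theta_m+\sum_{k=m}^{j-1}a(k)h(\theta_k)
+\sum_{k=m}^{j-1}a(k)\xi_{k+1}+E_j,
\end{equation}
where, after collecting the terms that involve the same $Y_k$,
\[
E_j=w_m(Y_m)-w_{j-1}(Y_j)+\sum_{k=m+1}^{j-1}(w_k-w_{k-1})(Y_k).
\]
Only $\theta_m,\dots,\theta_{j-1}$ occur in $E_j$. For $m<k<j$ we have
$\|\theta_k-\theta_{k-1}\|\le Fa(k-1)$ by \textbf{(A2)} and \textbf{(A5)}, so
\textbf{(A7)} yields
\[
\|(w_k-w_{k-1})(Y_k)\|\le D\,[a(k-1)-a(k)]+DFa(k-1)^2 .
\]
The two boundary terms of $E_j$ contribute at most $Da(m)+Da(j-1)$. Hence
$\|E_j\|\le2Da(m)+DFs(m)$.

Let $x_k=\Phi_{t(k)-t(m)}(\theta_m)$. Along this solution $\|h\|\le F$, so
$\|x_{k+1}-x_k-a(k)h(x_k)\|\le LFa(k)^2$. Summing this over $k$ and comparing
with \eqref{sum}, we get
\[
\|\theta_j-x_j\|\le W_m+r_m+L\sum_{k=m}^{j-1}a(k)\|\theta_k-x_k\|,
\qquad m\le j\le n .
\]
Now apply Gronwall's inequality (Appendix~\ref{app:gronwall}).
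\end{proof}

The lemma assumes nothing about $\theta_n$ itself, so it can drive an induction.
Fix $\eta=3\delta_B/(8K_T)$, and call $n_0\ge N$ \textit{large} if
\begin{equation}\label{large}
e^{L(T+a(n_0))}\,(2\eta+r_{n_0})<\delta_B .
\end{equation}
The left side decreases to $3\delta_B/4$, so all but finitely many $n_0$ are
large.

\begin{lem}\label{lem:lock}
If $n_0$ is large, $\theta_{n_0}\in B$ and $W_{n_0}\le\eta$, then
$\|\theta_n\|\le R$ for all $n\ge n_0$, and $\bar\theta(t)\to H$.
\end{lem}

\begin{proof}
\textit{Stability.} Call $m\ge n_0$ a \textit{visit} if $\theta_m\in B$. We
claim that, for all $n\ge n_0$,
\begin{equation}\label{ind}
\|\theta_n\|\le R,\quad\text{and some visit $m\le n$ satisfies }t(n)-t(m)<T .
\end{equation}
This is clear for $n=n_0$. Suppose that it holds up to $n$, take $m$ as in
\eqref{ind}, and put $u=t(n+1)-t(m)<T+a(n_0)$. Since $W_m\le2\eta$ and
$r_m\le r_{n_0}$, Lemma~\ref{lem:track} and \eqref{large} give
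\[
\|\theta_{n+1}-\Phi_u(\theta_m)\|<\delta_B .
\]
Thus $\|\theta_{n+1}\|\le R$. If $u<T$, the same $m$ serves for $n+1$. If
$u\ge T$, then $n+1$ is itself a visit, by \eqref{return}. This proves
\eqref{ind}.

\textit{Convergence.} By \eqref{ind} and $t(n)\to\infty$, there are infinitely
many visits $m$, and the gaps between their times $t(m)$ are at most
$T':=T+a(n_0)$. Fix $u>0$. Whenever $t(n)\ge t(n_0)+u$, there is therefore a
visit $m$ with $u\le t(n)-t(m)\le u+T'$. By Lemma~\ref{lem:track},
\[
\dist(\theta_n,H)\le\gamma(u)+e^{L(u+T')}(W_m+r_m).
\]
As $n\to\infty$ we have $m\to\infty$, so
$\limsup_n\dist(\theta_n,H)\le\gamma(u)$. Letting $u\to\infty$ and using
\eqref{gamma}, we get $\theta_n\to H$. Since
$\|\theta_{n+1}-\theta_n\|\le Fa(n)\to0$, also $\bar\theta(t)\to H$.
\end{proof}

\begin{thm}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A7)}, and let $\hat K=1/(32K_T^2C_0^2)$ and
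$\hat C=1/(32K_T^2C_1^2)$. For every large $n_0$ with
$P(\theta_{n_0}\in B)>0$,
\begin{align*}
P(\bar\theta(t)\to H\mid\theta_{n_0}\in B)
&\ge1-2d\exp\Big(-\frac{\min(\hat K,\hat C)\,\delta_B^2}{d\,s(n_0)}\Big)\\
&\ge1-2d\,e^{-\frac{\hat K\delta_B^2}{d\,s(n_0)}}
     -2d\,e^{-\frac{\hat C\delta_B^2}{d\,s(n_0)}} .
\end{align*}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lock}, the conditional probability of failure is at most
$P(W_{n_0}>\eta\mid\theta_{n_0}\in B)$. As
$\{\theta_{n_0}\in B\}\in\F_{n_0}$, this is bounded by \eqref{tail} with
$m=n_0$. Finally $D\le\frac32\max(C_0,C_1)$, so
\[
\frac{\eta^2}{2D^2}=\frac{9\delta_B^2}{128K_T^2D^2}
\ge\frac{\delta_B^2}{32K_T^2\max(C_0,C_1)^2}
=\min(\hat K,\hat C)\,\delta_B^2 .\qedhere
\]
\end{proof}

\begin{rmk}
The second bound is \cite[Theorem~III.4]{kb}, with the same formula for
$\hat K$. The constant $\hat C$ is not written out there. Ours is that formula
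with $C_0$ replaced by the bound $C_1$ on the martingale noise.

The radius $R$ in \cite{kb} is an a priori bound on the iterates from a visit to
$B$ until the first index at which time $T$ has elapsed. Any such radius may be
used above instead of ours. The step $\|\theta_{n+1}\|\le R$ in the induction is
then automatic, and one only has to enlarge $F$ so that it also bounds $\|h\|$
on the forward orbit of $\bar B$. This affects \eqref{large} but not the
exponent.
\end{rmk}

\subsection{Discussion on the assumptions}\label{sec:disc}

The following example, which is not needed for the proof, shows that $N$ in
\textbf{(A1)} cannot be random. Take $d=1$, $M_n=0$, $a(n)=1/(n+1)$,
$\theta_0=0$ and
\[
f(\theta,y)=h(\theta)+g(y),\qquad h(\theta)=-\theta\,(1-|\theta|)^+,\qquad
Y_{n+1}=(Y_n-1)^+,
\]
on the state space $\{0,1,2,\dots\}$. Here $g(y)=4$ if $4^j/2<y\le4^j$ for some
$j\ge1$, and $g(y)=0$ otherwise. Then $\Gamma_\theta$ is the point mass at $0$,
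and $v_\theta(y)=\sum_{i\le y}g(i)\le4y$ solves the Poisson equation. So
\textbf{(A2)}--\textbf{(A7)} hold, and $\limsup_n|Y_n|=0$. We have $H=\{0\}$ and
$G=(-1,1)$, with Lyapunov function $\theta^2$. Let $B=(-\frac12,\frac12)$ and
$P(Y_0=2\cdot4^j)=2^{-j}$ for $j\ge1$.

On $\{Y_0=2\cdot4^j\}$ we have $\theta_n=0$ for $n\le4^j$. In each of the next
$4^j/2$ steps, $f\ge3$ and $a(n)\ge\frac23\,4^{-j}$. So the iterates reach
$[1,\infty)$, which they never leave. Hence, for every $n_0$, the event
$\{\theta_{n_0}\in B\}$ has positive probability and the lock-in probability
is~$0$.

\section{Proof of almost sure convergence}\label{sec:as}

\subsection{Stability and convergence from recurrence}

\begin{cor}\label{cor:as}
Assume \textbf{(A1)}--\textbf{(A7)}. Almost surely on the event that
$\{\theta_n\}$ has a limit point in $G$, the iterates are bounded and
$\theta_n\to H$.
\end{cor}

\begin{proof}
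Fix $B$. Since $W_m\to0$, almost every path that visits $B$ infinitely often
does so at some large $n_0$ with $W_{n_0}\le\eta$, and Lemma~\ref{lem:lock}
applies. Countably many admissible sets $B$ cover $G$.
\end{proof}

In particular, $\theta_n\to H$ a.s.\ under either of the following conditions.
\begin{enumerate}
\item $\sum_nP(\theta_n\in B\mid\F_{n-1})=\infty$ a.s. Then $B$ is visited
infinitely often, by the conditional Borel--Cantelli lemma. This is the result
of \cite[Section~IV-B]{kb}, now for all step sizes satisfying \textbf{(A3)}.
\item For each $\epsilon>0$ there is a compact $Q_\epsilon\subset G$ with
$\limsup_nP(\theta_n\in Q_\epsilon)\ge1-\epsilon$. Then $Q_\epsilon$ is visited
infinitely often with probability at least $1-\epsilon$, by Fatou's lemma.
\end{enumerate}

\begin{rmk}
The second condition is what the proof of \cite[Theorem~IV.2]{kb} uses. The
statement there asks only for asymptotic tightness in $\mathbb{R}^d$ and
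$P(\theta_n\in G)\to1$, which does not exclude convergence to $\partial G$. For
example, let $h(\theta)=\theta$ for $|\theta|\le\frac12$ and
$h(\theta)=\sgn\theta-\theta$ otherwise, so that $H=\{\pm1\}$ and
$G=\mathbb{R}\setminus\{0\}$. Take $M_n=0$, $Y_n=(-1)^n$,
$f(\theta,y)=h(\theta)+y$, $v_\theta(y)=y/2$ and
$a(n)=\frac{2n+5}{(n+1)(n+3)}$. Then $\theta_n=(-1)^{n+1}/(n+2)$ solves
\eqref{rec}, stays in $G$, and tends to $0$.
\end{rmk}

\subsection{Comparison with related literature}

The proof in \cite{kb} (see also \cite[Section~4.3]{thesis}), together with the
results it imports, has the following parts:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item a Gronwall comparison with the o.d.e., adapted from \cite[Chap.~4]{book};
\item two lemmas on the remainders in the Poisson decomposition;
\item a second Gronwall argument, bounding the iterates within a block;
\item a reduction to a series of probabilities, each conditioned on success in
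all earlier blocks;
\item two concentration estimates per block, under a measure that changes from
block to block;
\item a summation of the resulting exponentials, taken from
\cite[Chap.~4]{book};
\item the Kushner--Clark lemma \cite[Section~II-C]{mp}, to pass from stability
and recurrence to convergence.
\end{enumerate}
Here (i) and (ii) make up Lemma~\ref{lem:track}, and (v) is a single estimate.
Parts (iii), (iv) and (vi) disappear. Part (vii) is replaced by a second use of
Lemma~\ref{lem:track}.

Several earlier arguments are close to ours in spirit. Estimates of the Poisson
decomposition up to the exit time from a compact set are developed in
\cite[Part~II]{bmp}. Andrieu, Moulines and Priouret \cite[Theorem~2.2]{amp} (see
also \cite[Lemma~4.1]{fort}) deduce stability from a bound on all partial sums
of the noise. They work in a compact sublevel set of a Lyapunov function,
control the noise by moments, and prove convergence in a separate theorem. The
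principle that a sufficiently accurate pseudotrajectory is captured by an
attractor underlies Bena\"{\i}m's results on convergence with positive
probability \cite[Section~7]{benaim}. Truncation by a predictable indicator is a
standard device; Chandak \cite{chandak} combines it with a union bound over time
for contractive recursions. For martingale noise, analogues of
Corollary~\ref{cor:as} appear in \cite{thoppe} and \cite[Corollary~3.3]{yaji}.

Estimates that are local in time remain useful for other purposes. Near a
linearly stable equilibrium, for instance, they can handle step sizes that are
not square summable \cite{thoppe}, for which \eqref{tail} gives nothing.

\section{Conclusion}

The lock-in bound for Markov iterate-dependent noise reduces to a tail bound for
one martingale with bounded increments. On the event that this martingale stays
small, a single comparison with the o.d.e.\ keeps the iterates in a ball and
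makes them converge. We have not treated the two-timescale and sample complexity
results of \cite{kb}. The former are a natural next application, since their
main complication is the interleaving of two families of conditioning events.

\appendices
\section{The conditional maximal Azuma--Hoeffding inequality}\label{app:azuma}

\textit{For $k\ge m$ let $X_{k+1}$ be real and $\F_{k+1}$-measurable with
$|X_{k+1}|\le c_k$, where the $c_k$ are constants and
$0<\sigma^2:=\sum_{k\ge m}c_k^2<\infty$. Let
$S_n=\sum_{k=m}^{n-1}(X_{k+1}-E[X_{k+1}\mid\F_k])$. Then, for $x>0$,}
\[
P\Big(\sup_{n\ge m}|S_n|>x\Bigm|\F_m\Big)\le2e^{-x^2/(2\sigma^2)} .
\]
\begin{proof}
Hoeffding's lemma \cite{hoeffding} states that
$Ee^{\lambda(X-EX)}\le e^{\lambda^2c^2/2}$ if $|X|\le c$. Applied conditionally,
it shows that $U_n=\exp(\lambda S_n-\frac12\lambda^2\sum_{k=m}^{n-1}c_k^2)$ is a
positive supermartingale with $U_m=1$. Stopping it when it first exceeds $y$
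gives $P(\sup_nU_n>y\mid\F_m)\le1/y$. Take $\lambda=\pm x/\sigma^2$ and
$y=e^{x^2/(2\sigma^2)}$.
\end{proof}

\section{The discrete Gronwall inequality}\label{app:gronwall}

\textit{If $b\ge0$ and $z_j\le b+L\sum_{k=m}^{j-1}a(k)z_k$ for $m\le j\le n$,
then $z_n\le b\,e^{L(t(n)-t(m))}$.}
\begin{proof}
Let $b_j$ denote the right side of the hypothesis. Then $b_m=b$ and
$b_{j+1}=b_j+La(j)z_j\le e^{La(j)}b_j$ if the $z_j$ are non-negative, which we
may assume after replacing $z_j$ by $z_j^+$.
\end{proof}

\end{document}
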